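# WHICH UNSEEN TRANSITIONS DO SHARED GENERATORS DETERMINE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-generator flows predict a transition by integrating $K$ vector fields, weighted linearly by a condition difference. Sharing the fields suggests that enough training edges will determine every other transition. We ask which transitions a finite set of edges actually determines, and answer completely in every state dimension. A query is determined exactly when it is an integer combination of training codes parallel to it, or lies in the span of the directions observed at two incommensurable doses. Randomly drawn codes therefore determine only their own integer multiples when $K\ge2$, however many are used. In contrast, $2K$ chosen edges determine everything, and no smaller set does. We also find the sharp effect of endpoint error. For fields with $s$ bounded derivatives, a geometric ladder of $r$ doses per coordinate turns endpoint error $\varepsilon$ into field error $O(\varepsilon^{s(r-1)/(s(r-1)+r)})$. No design with as many edges has a larger exponent.

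## 1 INTRODUCTION

Suppose two interventions, with codes $(1,0)$ and $(0,1)$, have been measured without error from every source state. Suppose also that the true system is a shared-generator flow. Must every such flow that fits the data predict the combination $(1,1)$ correctly? It need not, and a thousand further measurements at random codes do not change this. Two further measurements, at $(\sqrt2,0)$ and $(0,\sqrt2)$, determine this query and all others.

The model is Mechanism-Preserving Transport (MPT), proposed by Anonymous (2027) for predicting transitions that have no training examples. That paper identifies generator directions from short-time observations. It also bounds the error at any code in the span of the training codes, provided the training *velocities* are accurate. Training, however, uses unit-time endpoints, and the paper notes that an endpoint map can hide its velocity. This leaves open what the endpoints of many edges imply together.

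There is reason to expect that they imply a great deal. With $m$ edges, the data prescribe $m$ maps, while the model has only $K$ unknown fields. The familiar ambiguity, a rotation through a whole number of turns, must also occur on all edges at once. If rotation speed is linear in the code, this is impossible for generic codes as soon as $m>K$.

We show that this expectation fails. The average speed through a periodic velocity field is a harmonic mean, which is nonlinear in the code. We can adjust it independently along any finite set of directions, and so make every training edge complete a whole number of periods.

Our contributions are:

- **The set of determined queries.** Theorem 1 gives this set for every finite design. Exactly $2K$ edges are needed to determine all transitions.
- **Freedom across directions.** Theorem 2 realizes any linearly independent displacements at pairwise nonparallel codes. With one extra coordinate, MPT reproduces unrelated flows at those codes exactly.
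- **Sharp recovery from approximate endpoints.** Theorem 3 bounds field error by endpoint error. Its exponent is optimal over all designs whose size is the same multiple of $K$.

## 2 RELATED WORK

The closest results concern one field. Schötz & Siebel (2024, Theorem 3.6) construct distinct periodic fields whose flows agree at equally spaced times. The device, conjugation by a periodic diffeomorphism, is classical (Hamilton, 1982). Their Proposition 3.8 shows that two incommensurable times determine the field. These results essentially give Theorem 1 for $K=1$, and we use both ideas. Our addition is the converse for several fields: no arrangement of nonparallel edges can replace the incommensurable doses. Zeng et al. (2022) instead exclude aliasing through a sampling-rate condition.

Sontag (2001) proves that $2n+1$ generic experiments separate all distinguishable members of an analytic family with $n$ parameters. Theorem 1 shows that no number of generic codes works for all analytic families, even with two fields on the real line. Sontag et al. (2006) show that constant inputs fail to identify generic bilinear systems from one initial state and a scalar output. We observe the full state from every initial state.

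Aliasing in several directions is known for integer codes. Examples include the ghosts of discrete tomography (Katz, 1978) and Tu's matrix pencil, reported by de Seguins Pazzis (2012). Our construction allows arbitrary real codes. Liu et al. (2026) interpolate finitely many point pairs with one autonomous flow, whereas Theorem 2 prescribes whole maps at many codes.

Near constant fields, recovery from endpoints linearizes to boxcar deconvolution. Its dependence on Diophantine approximation is studied by Johnstone & Raimondo (2004) and De Canditiis & Pensky (2006). Schötz & Siebel (2024, Remark 3.9) point to the same connection for nonlinear ODEs. Theorem 3 gives a nonlinear estimate without any smallness assumption, and optimizes over multidimensional designs.

## 3 SETTING

### 3.1 OBSERVATIONS AND QUERIES

A *model* is a tuple $V=(v_1,\dots,v_K)$ of globally Lipschitz fields on $\mathbb R^d$. Write $\phi_t^w$ for the flow of a field $w$. For a code $\alpha\in\mathbb R^K$, set

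$$V\alpha=\sum_{i=1}^K\alpha_iv_i,\qquad T_\alpha=\phi_1^{V\alpha}.\tag{1}$$

A tilde marks the fields and maps of a second model. Codes are known and state coordinates are fixed.

A *design* is a finite set $A\subset\mathbb R^K\setminus\{0\}$, consisting of the condition differences on the training edges. Two models *agree at* $\alpha$ if $T_\alpha=\widetilde T_\alpha$ on all of $\mathbb R^d$. The design *determines* a query $q$ if any two models that agree on $A$ also agree at $q$.

### 3.2 DOSES ALONG A DIRECTION

Two nonzero codes are *parallel* if they span the same line. For a line $\ell$ through the origin, let $\Gamma_\ell$ be the closure of the additive group generated by $A\cap\ell$. It is $\{0\}$, a cyclic group $\mathbb Z\gamma$, or all of $\ell$. The last case occurs exactly when $A\cap\ell$ contains two codes with irrational ratio, which we call *incommensurable doses*. Define

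$$U=\operatorname{span}\{\ell:\Gamma_\ell=\ell\},\qquad \operatorname{cl}(A)=U\cup\bigcup_\ell\Gamma_\ell.\tag{2}$$

For an integer $s\ge1$ and $L>0$, let $\mathcal V(s,L)$ be the class of smooth models whose fields have derivatives of orders $0,\dots,s$ bounded by $L$ in operator norm. We write $B_R$ for the ball of radius $R$ about the origin.

## 4 WHICH QUERIES ARE DETERMINED?

**Theorem 1 (Determined queries).** *For all $K,d\ge1$, a design $A$ determines $q$ if and only if $q\in\operatorname{cl}(A)$.*

*If $q\notin\operatorname{cl}(A)$, there is a family of bounded real-analytic models that agree on $A$, have translations as their training maps, and do not all agree at $q$. For $d\ge2$, the last $d-1$ coordinates of $T_q(0)$ take every value in this family.*

**Remark (What a design must contain).** Outside $U$, the set $\operatorname{cl}(A)$ is countable. Hence all queries, or equivalently all fields, are determined exactly when $U=\mathbb R^K$. This requires $K$ independent lines with two codes each, and the $2K$ codes $e_i,\sqrt2e_i$ suffice. For $K\ge2$, codes drawn independently from a density are almost surely pairwise nonparallel. In that case $\operatorname{cl}(A)=\bigcup_{\alpha\in A}\mathbb Z\alpha$.

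Equation (2) is a union, with no sums between its parts. Even if $v_1$ is known completely, finitely many edges $e_2+t_je_1$ do not determine $v_2$.

The proof uses a scalar field $(f(x)\lambda+\mu)\cdot\alpha$ with $f$ periodic. The derivative of the training edges' crossing times with respect to $f$ has full rank. After scaling, the attainable average speeds therefore contain an open cone, and that cone contains integer points. Appendices A.1 and A.2 give the details.

Table 1 compares MPT with the relaxed models of Anonymous (2027) and with the stronger assumption that the flows commute.

Table 1: Queries determined by exact endpoints within each model class. Appendix A.5 proves the rows other than MPT.

| Model class | Determined queries | Fewest edges determining all queries |
|---|---|---|
| Zero-NODE, autonomous zero | $A\cup\{0\}$ | No finite number |
| Autonomous odd | $A\cup(-A)\cup\{0\}$ | No finite number |
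| MPT | $\operatorname{cl}(A)$ | $2K$ |
| MPT with commuting flows | Closure of the group generated by $A$ | $K+1$ |

### 4.1 NONPARALLEL CODES: ARBITRARY RESPONSES

The ambiguity is not confined to one exceptional set of training maps.

**Theorem 2 (Interpolation across directions).** *Let $\gamma_1,\dots,\gamma_n$ be nonzero and pairwise nonparallel. Let $d\ge2$, and write states as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. There are nonzero integers $N_1,\dots,N_n$, depending only on the codes, with the following properties.*

*(a) For any $y_1,\dots,y_n\in\mathbb R^{d-1}$, some bounded real-analytic model satisfies $T_{\gamma_j}(x,y)=(x+N_j,\,y+y_j)$ for all $x,y,j$.*

*(b) For any bounded Lipschitz fields $w_1,\dots,w_n$ on $\mathbb R^{d-1}$, some model satisfies $T_{\gamma_j}(x,y)=(x+N_j,\,\phi_1^{w_j}(y))$ for all $x\in\mathbb Z$ and all $y,j$.*

*Moreover, for any linearly independent $c_1,\dots,c_n\in\mathbb R^d$, some model satisfies $T_{\gamma_j}(z)=z+c_j$ for all $z,j$.*

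**Remark (Linear control without additive responses).** The list of codes may include both training edges and queries. Fix linearly independent training displacements at $m<d$ pairwise nonparallel codes. At a query in a new direction, every displacement outside their span is then compatible with an exact fit. Part (b) shows that one extra coordinate lets MPT copy any bounded autonomous-odd model at the listed codes. The copy remains exact along routes, because that coordinate stays an integer.

### 4.2 SMALL FIELDS: THE AMBIGUITY PERSISTS

The fields in Theorem 1 may have large derivatives. For topologically generic designs, bounding the derivatives does not help.

**Proposition 1 (Failure under smoothness bounds).** *Fix $K\ge2$, $d,m\ge1$, and $q\ne0$. For each $s$ and $L$, an open dense set of designs in $(\mathbb R^K)^m$ fails to determine $q$ within $\mathcal V(s,L)$. A residual set of designs fails for all $s$ and $L$ simultaneously.*

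### 4.3 THE BENCHMARK DESIGNS

The Burgers training differences in Anonymous (2027) are $1/9$, $2/9$, and $4/9$, so $\operatorname{cl}(A)=\frac19\mathbb Z$. For advection, $\operatorname{cl}(A)=\frac14\mathbb Z$. Every test query in both tasks is determined within MPT, and none is determined within Zero-NODE.

The Norman codes are distinct nonzero binary vectors, hence pairwise nonparallel. No heldout double perturbation would be determined, even from exact paired maps. The reported experiments favor MPT for direct prediction on the two PDE tasks and favor Zero-NODE on Norman. This agrees with the classification, although the theorem does not establish the cause of those rankings.

## 5 HOW ACCURATE IS RECOVERY FROM APPROXIMATE ENDPOINTS?

An exact irrationality condition is useful only if it has a stable version. For $r\ge2$, consider the dose ladder with $rK$ edges,

$$A_r=\{2^{k/r}e_i:0\le k<r,\ 1\le i\le K\}.$$

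For $m>K$, put

$$\kappa(m)=\frac{s(m-K)}{s(m-K)+m},\qquad\text{so that}\qquad\kappa(rK)=\frac{s(r-1)}{s(r-1)+r}.\tag{3}$$

**Theorem 3 (Optimal endpoint-to-field exponent).** *Fix $K,d,s\ge1$, $r\ge2$, and $L>0$.*

*(a) Let $1\le p\le\infty$ and $V,\widetilde V\in\mathcal V(s,L)$. If $\|T_\alpha-\widetilde T_\alpha\|_{L^p(B_{1+2L})}\le\varepsilon$ for all $\alpha\in A_r$, then*

$$\max_i\|v_i-\widetilde v_i\|_{L^p(B_1)}\le C(d,r,s,L)\,\varepsilon^{\kappa(rK)}.$$

*(b) For every design $A$ with $m>K$ codes, there are $c>0$ and arbitrarily small $\varepsilon>0$ for which two models in $\mathcal V(s,L)$ satisfy*

$$\max_{\alpha\in A}\sup_{\mathbb R^d}|T_\alpha-\widetilde T_\alpha|\le\varepsilon,\qquad\max_i\|v_i-\widetilde v_i\|_{L^1(B_1)}\ge c\,\varepsilon^{\kappa(m)}.$$

*(c) Within $\mathcal V(s,L)$, uniform endpoint error $\varepsilon$ on $A_r$ gives uniform error $O(\varepsilon^{\kappa(rK)})$ at each fixed query. For $K\ge2$ and $q=e_1+e_2$, this exponent cannot be increased.*

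**Remark (What further doses provide).** For $s=1$, two, three, and four doses per coordinate give exponents $1/3$, $2/5$, and $3/7$. No finite design reaches $1/2$. With $p=2$, part (a) converts population endpoint loss into field error for any source density bounded below on $B_{1+2L}$. With $p=\infty$, it supplies the velocity accuracy assumed in Proposition 4 of Anonymous (2027). Rounding a dose by $\delta$ moves each endpoint by at most $L\delta$, so finite dose precision can be absorbed into $\varepsilon$.

The upper bound combines the doses into a very short time. It orders the steps so that elapsed time stays bounded, which makes errors accumulate linearly in the number of steps. The lower bound uses Dirichlet's theorem to find an oscillation that nearly closes on every edge. Appendix A.6 proves both.

## 6 LIMITATIONS

Determination is a guarantee over all true models. A particular system, or a fixed parametric family, may need fewer edges. Proposition 1 concerns residual sets, and we do not prove its analogue for Lebesgue-almost every design. We do not require training maps to close around graph cycles; Appendix A.7 treats two cases where ambiguity survives that requirement.

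The optimal field exponent is established when $m\ge2K$ is a multiple of $K$. For other $m>2K$, we only place it between $\kappa(K\lfloor m/K\rfloor)$ and $\kappa(m)$. The prediction exponent is shown to be sharp for the ladder, without optimizing over designs. All results concern exact flows and deterministic error bounds, and do not give statistical minimax rates.

## 7 CONCLUSION

Finitely many endpoint maps determine a new shared-generator transition in only two ways: by composition along one direction, or through velocities revealed by incommensurable doses. Further nonparallel edges cannot substitute for either. A design intended to guarantee unseen combinations should therefore repeat a basis of directions at incommensurable doses. A geometric ladder does so with the best field-recovery exponent for its size.

## REPRODUCIBILITY STATEMENT

The paper reports no new experiments. Appendix A contains all proofs, which have not been machine-checked.

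## A PROOFS

We first construct a scalar model in which all training edges complete whole periods. It yields Theorems 1 and 2 and Proposition 1. The stability proof is independent of this construction. Any scalar model extends to $\mathbb R^d$ by leaving the other coordinates fixed.

### A.1 PERIODIC CLOCKS

Let $\lambda,\mu\in\mathbb R^K$, and let $f$ be real-analytic with minimal period $P>0$. A *clock* is the scalar model

$$\dot x=u(x)\cdot\alpha,\qquad u(x)=f(x)\lambda+\mu.$$

When $\lambda\cdot\alpha\ne0$, put $p(\alpha)=(\mu\cdot\alpha)/(\lambda\cdot\alpha)$, so that $u\cdot\alpha=(\lambda\cdot\alpha)(f+p(\alpha))$. Call such a code *admissible* if $f+p(\alpha)>0$ everywhere. Its average speed is

$$\rho(\alpha)=\frac{\lambda\cdot\alpha}{\tau(\alpha)},\qquad\tau(\alpha)=\frac1P\int_0^P\frac{dx}{f(x)+p(\alpha)}.\tag{4}$$

For $t\ne0$, the code $t\alpha$ is also admissible, and $\rho(t\alpha)=t\rho(\alpha)$.

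**Lemma 1 (Whole periods).** *Let $\alpha$ be admissible. If $\rho(\alpha)\in P\mathbb Z$, then $T_\alpha(x)=x+\rho(\alpha)$. Otherwise $T_\alpha(0)\notin P\mathbb Z$ and $T_\alpha$ is not a translation.*

*Proof.* The function

$$\Theta(x)=\frac1{\tau(\alpha)}\int_0^x\frac{dy}{f(y)+p(\alpha)}$$

is an increasing diffeomorphism with $\Theta(0)=0$ and $\Theta(x+P)=\Theta(x)+P$. Its derivative along the flow is $\rho(\alpha)$. Thus $\Theta(T_\alpha x)=\Theta(x)+\rho(\alpha)$, which gives the first assertion and the claim about $T_\alpha(0)$. If $T_\alpha(x)=x+c$, differentiation gives $\Theta'(x+c)=\Theta'(x)$. Then $f(x+c)=f(x)$, so $T_\alpha(0)=c\in P\mathbb Z$. □

The shifted clock $u(\cdot+b)$ has maps

$$x\mapsto T_\alpha(x+b)-b.\tag{5}$$

These are independent of $b$ exactly when $T_\alpha$ is a translation. Consequently, a clock whose training maps are translations, but whose query map is not, shows that the query is undetermined.

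**Lemma 2 (Independent adjustment of speeds).** *Let $f_0(x)=C+\eta\cos(2\pi x/P)$ with $\eta>0$. Suppose $\gamma_1,\dots,\gamma_n$ are admissible and the numbers $p_j=p(\gamma_j)$ are distinct. For $a\in\mathbb R^n$, set*

$$f_a=f_0+\sum_{k=1}^na_k(f_0+p_k)^{-2}.$$

*For small $a$, this function is even and real-analytic, has minimal period $P$, and keeps each $\gamma_j$ admissible. The map $a\mapsto(\rho(\gamma_j))_{j=1}^n$ has invertible derivative at zero.*

*Proof.* Admissibility is an open condition. The first Fourier coefficient stays nonzero, so the minimal period stays $P$. Differentiating Eq. (4) gives

$$\frac{\partial\tau(\gamma_j)}{\partial a_k}\Big|_{a=0}=-\frac1P\int_0^P(f_0+p_j)^{-2}(f_0+p_k)^{-2}\,dx.$$

This is the negative of a Gram matrix. The rational functions $(z+p_j)^{-2}$ have distinct poles, so they are linearly independent on the interval of values of $f_0$. The matrix is therefore invertible. Passing from $\tau(\gamma_j)$ to $\rho(\gamma_j)$ multiplies its rows by nonzero constants. □

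**Lemma 3 (A common clock).** *Let $\gamma_1,\dots,\gamma_n$ be pairwise nonparallel, let $\lambda_0\cdot\gamma_j\ne0$ for all $j$, and let $t\in\mathbb R\setminus\mathbb Z$. There is a clock with $P=1$, $f$ even, and $\lambda$ a positive multiple of $\lambda_0$, for which the $\gamma_j$ are admissible, the $p_j$ are distinct, and*

$$N_j:=\rho(\gamma_j)\in\mathbb Z\setminus\{0\},\qquad tN_1\notin\mathbb Z.$$

*Proof.* Start with $\lambda=\lambda_0$. The vectors $\gamma_j/(\lambda_0\cdot\gamma_j)$ are distinct, so choosing $\mu$ outside finitely many hyperplanes makes the $p_j$ distinct. Take $f_0=C+\cos2\pi x$ with $C>1+\max_j|p_j|$. By Lemma 2 and the inverse function theorem, the speed vectors attained by small $a$ contain a ball in $\mathbb R^n$.

Replacing $(\lambda,\mu)$ by $(M\lambda,M\mu)$ preserves each $p_j$ and multiplies all speeds by $M$. For large $M$, the dilated ball contains two integer vectors that differ by $(1,0,\dots,0)$. Their values of $tN_1$ differ by $t$, so at least one is not an integer. Choose $a$ attaining that vector. Its entries are nonzero by Eq. (4). □

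### A.2 PROOF OF THEOREM 1

**Sufficiency.** Suppose two models agree on $A$. For $\gamma\ne0$, we have $T_{t\gamma}=\phi_t^{V\gamma}$. Hence $\{t:T_{t\gamma}=\widetilde T_{t\gamma}\}$ is a closed subgroup of $\mathbb R$, and the models agree on every $\Gamma_\ell$. If $\Gamma_\ell=\mathbb R\gamma$, differentiation at $t=0$ gives $V\gamma=\widetilde V\gamma$. By linearity, their fields and maps agree at every code in $U$.

**Reduction to a training line.** Let $q\notin\operatorname{cl}(A)$. If $\mathbb Rq$ contains no training code, add $2q$ to $A$. This leaves $U$ unchanged and keeps $q$ outside $\operatorname{cl}(A)$. It suffices to treat the enlarged design.

For each line that meets $A$ and is not contained in $U$, the group $\Gamma_\ell$ is cyclic. List generators of these groups as $\gamma_1,\dots,\gamma_n$, with $q=t\gamma_1$ and $t\notin\mathbb Z$. Each condition $\lambda_0\cdot\gamma_j=0$ defines a proper subspace of $U^\perp$. We can therefore choose $\lambda_0\in U^\perp$ satisfying none of them, and apply Lemma 3.

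**One state dimension.** For $\alpha\in U$, the field $u\cdot\alpha=\mu\cdot\alpha$ is constant. Every other training code is an integer multiple of some $\gamma_j$. By Lemma 1, all training maps are translations. Since $\rho(q)=tN_1\notin\mathbb Z$, the query map is not a translation. The shifted clocks in Eq. (5) give the required family.

**Higher dimensions.** For a smooth 1-periodic function $g:\mathbb R\to\mathbb R^{d-1}$, consider

$$\dot x=u(x)\cdot\alpha,\qquad\dot y=(\lambda\cdot\alpha)g(x).\tag{6}$$

Codes in $U$ leave $y$ fixed. Along any nonzero multiple of $\gamma_j$, we have $dy/dx=g/(f+p_j)$. Therefore

$$T_{\gamma_j}(x,y)=\Big(x+N_j,\ y+N_j\int_0^1\frac{g}{f+p_j}\Big).\tag{7}$$

Take $g(x)=b\sin2\pi x$ with $b\in\mathbb R^{d-1}$. Since $f$ is even, all the integrals in Eq. (7) vanish. The training maps are thus translations independent of $b$. At the query,

$$T_q(0,0)=(x_q,\ bG(x_q)),\qquad G(x)=\int_0^x\frac{\sin2\pi z}{f(z)+p_1}\,dz,$$

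where $x_q$ is independent of $b$, and $x_q\notin\mathbb Z$ by Lemma 1. The function $G$ is 1-periodic and vanishes at zero. It increases strictly on $[0,\frac12]$ and decreases strictly on $[\frac12,1]$. Hence $G(x_q)>0$, and $bG(x_q)$ takes every value. □

### A.3 PROOF OF THEOREM 2

Apply Lemma 3 with $t=1/2$ and any $\lambda_0$ not orthogonal to any $\gamma_j$. The function $f$ is analytic and nonconstant. By the distinct-pole argument in Lemma 2, the functions $(f+p_j)^{-1}$ are linearly independent on every interval.

For (a), invert their Gram matrix on $[0,1]$ to find $g$, with components in their span, such that

$$N_j\int_0^1\frac g{f+p_j}=y_j\qquad\text{for all }j.$$

Equations (6) and (7) give the model.

For (b), choose disjoint closed intervals $I_1,\dots,I_n\subset(0,1)$ of positive length. Let $\chi_k\ge0$ be a nonzero smooth function supported in $I_k$. Inverting the Gram matrix with weight $\chi_k$ gives a smooth scalar function $g_k$, supported in $I_k$, with

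$$N_j\int_0^1\frac{g_k}{f+p_j}=\delta_{jk}.$$

Extend $g_k$ periodically, and replace the second equation in (6) by

$$\dot y=(\lambda\cdot\alpha)\sum_kg_k(x)w_k(y).$$

These fields are globally Lipschitz. Under the code $\gamma_j$, crossing $I_k$ from left to right applies the flow of $w_k$ for time $\delta_{jk}/N_j$. Moving from one integer to the next therefore applies $\phi^{w_j}_{1/N_j}$, and moving backward applies its inverse. A displacement by $N_j$ applies $\phi_1^{w_j}$.

Finally, if the $c_j$ are linearly independent, choose a linear functional $\pi$ with $\pi(c_j)=N_j$. It is nonzero, so it is the first coordinate in some linear coordinate system. Apply (a) in those coordinates. □

### A.4 PROOF OF PROPOSITION 1

Pairwise nonparallel designs are dense, so start with one, $(\alpha_1,\dots,\alpha_m)$. Choose $\lambda$ not orthogonal to $q$ or to any $\alpha_j$. Choose $\mu$ so that the $p(\alpha_j)$ are distinct, and take $C>1+\max\{|p(q)|,|p(\alpha_1)|,\dots,|p(\alpha_m)|\}$. Shrink $\lambda$ and $\mu$ by a common factor until $w=C\lambda+\mu$ has norm less than $L$. The numbers $w\cdot q$ and $w\cdot\alpha_j$ are nonzero.

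Choose an arbitrarily small $P>0$ with $w\cdot q\notin P\mathbb Z$, and use $f_0=C+\eta\cos(2\pi x/P)$. As $\eta\to0$, we have $u\to w$ in $C^s$ and $\rho(\alpha)\to w\cdot\alpha$ at each of these codes. Fix $\eta\in(0,1)$ so small that the bounds defining $\mathcal V(s,L)$ hold strictly, and

$$\rho(q)\notin P\mathbb Z,\qquad|\rho(\alpha_j)|\ge|w\cdot\alpha_j|/2.$$

Multiplying each $\alpha_j$ by a suitable factor $1+O(P)$ puts $\rho(\alpha_j)$ in $P\mathbb Z$ without changing $p(\alpha_j)$.

By Lemma 2 and the implicit function theorem, every design near this rescaled design has the same speeds for some small $a$. The strict derivative bounds, admissibility of $q$, and the condition $\rho(q)\notin P\mathbb Z$ persist. Lemma 1 and Eq. (5) show that all these designs fail to determine $q$ within $\mathcal V(s,L)$.

We have found open sets of failing designs arbitrarily close to the starting design. Their union is open and dense. Intersecting over integers $s\ge1$ and $L=1,\frac12,\frac13,\dots$ gives the residual set. □

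### A.5 THE OTHER ROWS OF TABLE 1

Zero-NODE and autonomous-zero allow any conditional field that vanishes at zero control, with and without time dependence respectively. Autonomous-odd allows any autonomous field that is odd in the control. The listed queries follow from $T_0=\mathrm{Id}$ and, in the odd case, $T_{-\alpha}=T_\alpha^{-1}$. For any other $q$, choose a smooth function $\chi$ that vanishes on the listed set and has $\chi(q)=1$, taking it odd when required. The fields $0$ and $\chi(\alpha)e_1$ agree on $A$ and disagree at $q$.

If the flows commute, $\alpha\mapsto T_\alpha$ is a continuous homomorphism. Agreement on $A$ then extends to the closed group generated by $A$. For $q$ outside that group, Kronecker's theorem gives $\lambda$ with $\lambda\cdot A\subset\mathbb Z$ and $\lambda\cdot q\notin\mathbb Z$. Take $\mu=0$ and a positive $f$ of minimal period one with $\int_0^11/f=1$. The resulting fields commute, and $\rho(\alpha)=\lambda\cdot\alpha$. Codes orthogonal to $\lambda$ act as the identity. Lemma 1 and Eq. (5) show that $q$ is undetermined. The least number of generators of a dense subgroup of $\mathbb R^K$ is $K+1$. □

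### A.6 PROOF OF THEOREM 3

For (a), fix $i$ and write $\phi,\psi$ for the flows of $v_i,\widetilde v_i$. Constants in this part depend only on $d,r,s,L$.

**A short time generated by the doses.** We use the classical norm argument for algebraic numbers (see Schmidt, 1980). Let $\vartheta=2^{1/r}$, and let $Q\ge2rs$ be an integer. Since $X^r-2$ is irreducible, the $(Q+1)^r$ sums $\sum_{k<r}n_k\vartheta^k$ with integers $0\le n_k\le Q$ are distinct. They lie in $[0,2rQ]$, so two differ by a number

$$h=\sum_{k<r}n_k\vartheta^k,\qquad|n_k|\le Q,\qquad0<h\le2rQ^{1-r}.$$

This is a nonzero algebraic integer, so its norm from $\mathbb Q(\vartheta)$ has modulus at least one. Its images under the other $r-1$ embeddings have modulus at most $2rQ$. Hence

$$(2rQ)^{1-r}\le h\le2rQ^{1-r},\qquad sh\le1.\tag{8}$$

**Linear accumulation of error.** For $1\le j\le s$, the time $t=jh\in[0,1]$ is a sum of at most $srQ$ signed doses $\pm\vartheta^k$. Order them as follows. While both signs remain, take a negative step when the current sum is nonnegative, and a positive step otherwise. Once one sign is exhausted, the sums move monotonically to $t$. All partial sums $0=t_0,t_1,\dots,t_n=t$ then lie in $[-2,2]$.

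The points $\psi_{t-t_l}(\phi_{t_l}(x))$ lead from $\psi_t(x)$ to $\phi_t(x)$. Write two consecutive partial sums, in increasing order, as $\sigma$ and $\sigma+a$, where $a$ is a dose. The corresponding points are

$$\psi_{t-\sigma-a}\big(\psi_a(\phi_\sigma x)\big)\quad\text{and}\quad\psi_{t-\sigma-a}\big(\phi_a(\phi_\sigma x)\big).$$

Their distance is at most $e^{3L}|(\psi_a-\phi_a)(\phi_\sigma x)|$. The diffeomorphism $\phi_\sigma$ maps $B_1$ into $B_{1+2L}$ and has Jacobian determinant at least $e^{-2dL}$. Changing variables and summing gives

$$\|\phi_{jh}-\psi_{jh}\|_{L^p(B_1)}\le srQ\,e^{(3+2d)L}\varepsilon.\tag{9}$$

**Differentiation.** Put $F(t)=\phi_t(x)-\psi_t(x)$. Then $F(0)=0$ and $F'(0)=v_i(x)-\widetilde v_i(x)$. Also $|F^{(s+1)}|\le C$, because this derivative involves only field derivatives of order at most $s$. Lagrange interpolation gives constants $b_1,\dots,b_s$ such that $R'(0)=\sum_jb_jR(j)$ for all polynomials $R$ of degree at most $s$ with $R(0)=0$. Taylor's theorem yields

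$$|F'(0)|\le h^{-1}\sum_{j=1}^s|b_j|\,|F(jh)|+Ch^s.$$

By Eqs. (8) and (9),

$$\|v_i-\widetilde v_i\|_{L^p(B_1)}\le C\big(Q^r\varepsilon+Q^{-s(r-1)}\big).$$

For small $\varepsilon>0$, take $Q=\lceil\varepsilon^{-1/(r+s(r-1))}\rceil$. For $\varepsilon=0$, let $Q\to\infty$. For the remaining $\varepsilon$, use $|v_i-\widetilde v_i|\le2L$. This proves (a).

**A frequency that nearly closes on every edge.** For (b), constants may also depend on $A$. If $A$ does not span $\mathbb R^K$, choose a small nonzero $\lambda\perp A$. The scalar models $0$ and $\lambda\cdot\alpha$ agree on $A$ and have different fields, which suffices. Assume now that $A$ contains a basis.

Dirichlet's theorem (Schmidt, 1980) states that, for any real $n\times K$ matrix $B$ and any $Q>1$, some nonzero $z\in\mathbb Z^K$ with $|z|_\infty\le Q$ has every coordinate of $Bz$ within $Q^{-K/n}$ of an integer. Apply it to the $m-K$ remaining codes, expressed in the chosen basis. We obtain a nonzero $\xi$ in the dual lattice of that basis with

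$$|\xi|\le CQ,\qquad\delta(\xi):=\max_{\alpha\in A}\operatorname{dist}(\xi\cdot\alpha,\mathbb Z)\le Q^{-K/(m-K)}.$$

If these vectors stay bounded as $Q\to\infty$, one has $\delta(\xi)=0$, and we use its multiples. In either case, there are arbitrarily large $N=|\xi|$ with

$$\delta(\xi)\le CN^{-K/(m-K)}.\tag{10}$$

**Two nearly indistinguishable models.** Set $\omega=4\pi N/L$, and define

$$H(x)=x+aN^{-s}\frac{\sin\omega x}{\omega},\qquad V\alpha=\frac L2\,\frac{\xi\cdot\alpha}N,\qquad\widetilde V\alpha=\frac{V\alpha}{H'(x)}.$$

For $a\le1/2$ and $N\ge1$, we have $1/2\le H'\le3/2$. For $1\le k\le s$, the $k$th derivative of $1/H'$ is $O(aN^{k-s})$. A small fixed $a=a(s,L)>0$ therefore puts both models in $\mathcal V(s,L)$.

We have $T_\alpha x=x+V\alpha$ and $H(\widetilde T_\alpha x)=H(x)+V\alpha$. Since $\omega V\alpha=2\pi\xi\cdot\alpha$,

$$|\widetilde T_\alpha x-T_\alpha x|\le2\,|H(x)+V\alpha-H(x+V\alpha)|\le aLN^{-s-1}\delta(\xi).$$

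By Eq. (10), this is at most $\varepsilon:=C'N^{-s-m/(m-K)}$. For some $i$, the constant field $v_i$ has magnitude at least $L/(2\sqrt K)$. For that index,

$$|v_i-\widetilde v_i(x)|\ge\frac{aL}{3\sqrt K}N^{-s}|\cos\omega x|.$$

For large $N$, the $L^1(B_1)$ norm is at least a constant times $N^{-s}$, and hence at least $c\,\varepsilon^{\kappa(m)}$. This proves (b).

**Prediction at a combination.** For (c), apply (a) with $p=\infty$ on every unit ball. Gronwall's inequality then gives the upper bound at each fixed query.

For sharpness, use the construction in (b) with one field, the $r$ ladder doses, and $\xi>0$. Its exponent equals $\kappa(rK)$, and it gives $v_1=L/2$ and $\widetilde v_1=L/(2H')$. Set $v_2=\widetilde v_2=-L/2$, and let all other fields vanish. The error on $A_r$ is at most $\varepsilon$.

At $q=e_1+e_2$, we have $Vq=0$, while $w=\widetilde Vq$ satisfies $|w(0)|\ge aLN^{-s}/3$ and $|w'|\le L$. Along its trajectory, $\frac d{dt}w=w'w$. The velocity thus keeps its sign and has magnitude at least $e^{-L}|w(0)|$ for unit time. Consequently,

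$$|\widetilde T_q(0)-T_q(0)|\ge e^{-L}|w(0)|\ge c\,\varepsilon^{\kappa(rK)}.\qquad\square$$

### A.7 CYCLE-CONSISTENT TRAINING MAPS

When states are matched across all conditions, the training maps compose to the identity around each graph cycle. This imposes nothing if the graph is a forest, as in the three designs of Section 4.3. Ambiguity also survives on arbitrary graphs in two cases.

First, suppose $U=\{0\}$ and $q\notin\operatorname{cl}(A)$. Read the clock of Appendix A.2 on the circle $\mathbb R/\mathbb Z$. Every training map is the identity, as for the zero model, while $T_q$ moves the origin. All training routes agree, yet the query is undetermined on this state space.

Second, suppose $d\ge2$, all codes are integer vectors, and $q\ne0$ is parallel to no training code. Choose $\mu\in\mathbb Z^K$ with $\mu\cdot q=0$ and $\mu\cdot\alpha\ne0$ for all $\alpha\in A$. The standard tomographic ghost gives the models

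$$\dot x=\mu\cdot\alpha,\qquad\dot y=b\,(q\cdot\alpha)\cos2\pi x,\qquad b\in\mathbb R^{d-1}.$$

Their training maps are $(x,y)\mapsto(x+\mu\cdot\alpha,y)$ for every $b$. These maps close around every cycle, while $T_q(0,0)=(0,b|q|^2)$ varies freely with $b$.
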